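\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\head}[1]{\medskip\noindent{\bfseries #1}}

\begin{document}

\title{Nonparametric Hawkes Processes: A Bounded Number of Squares Removes the Bad Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the nonconvex likelihood that arises when the triggering functions of a multivariate marked Hawkes process are kept nonnegative by writing them as sums of $r$ squares of kernel functions. The kernel has Sobolev order $s$, the lag and the mark together have dimension $d$, and the process is observed up to time $T$. We first show that the customary single square is unsafe. For every $r\le d$, the penalized likelihood can have local minima with squared error at least of order $T^{-r/(2s+d)}$, whereas the minimax rate is $T^{-2s/(2s+d)}$. We then show that a number of squares \emph{independent of $T$} repairs this. With high probability, (i) every approximate second-order critical point attains the minimax rate, and (ii) if the triggering functions are positive, every second-order critical point is a global minimizer, even among models with infinitely many squares. Statement (i) allows absent edges for every $s$, and arbitrary zero sets for $s=2$. Consequently, gradient descent from a random start is rate optimal, with no projection and no semidefinite program. The general theory of low-rank factorization calls for a number of squares of order $\sqrt T$.
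\end{abstract}

\section{Introduction}

A multivariate Hawkes process (MHP) describes streams of events in which each arrival raises the rate of later arrivals \citep{hawkes}. It is a standard model for aftershocks, order flows and spike trains. When the events carry marks, such as magnitudes or volumes, the intensity of the $i$-th of its $p$ dimensions is
\begin{equation}\label{eq:intensity}
\lambda_i(t)=\mu_i+\sum_{j=1}^p\ \sum_{m\in W_j(t)}f_{i,j}(t-\tau_m,v_m).
\end{equation}
Here $\tau_m$ and $v_m$ are the time and mark of event $m$, and $W_j(t)$ is the set of events of type $j$ in the window $[t-1,t)$. The triggering functions $f_{i,j}$ encode the causal structure of the process, and they have to be nonnegative.

\subsection{Motivations}

\citet{yang} estimate the $f_{i,j}$ by gradient steps in a reproducing kernel Hilbert space (RKHS). Their guarantee requires a projection onto the nonnegative functions after each step, which is a quadratic program with infinitely many constraints. To avoid it, they suggest writing $f_{i,j}=g_{i,j}^2$. The objective is then nonconvex, and they report good results when the initial point is near the optimum.

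This leaves a choice between an expensive method with a guarantee and a cheap method without one. The same choice arises wherever a nonnegative function is learned with kernels. We ask whether the cheap method can be made reliable at the price of a constant factor, by replacing $g^2$ with $g_1^2+\dots+g_r^2$.

\subsection{Related Works}

Earlier work falls into three groups.

\head{Estimation of nonnegative functions.} Penalizing a square root goes back to \citet{good}, and \citet{flaxman} use it for Poisson intensities in an RKHS. Artifacts caused by sign changes of the root, called nodal lines, are documented by \citet{john} and \citet{mutny}. \citet{marteau} restore convexity by optimizing over positive semidefinite operators, that is, over arbitrarily many squares. The number of parameters is then quadratic in the sample size. \citet{yang19} use multiplicative updates instead.

\head{Low-rank factorization.} Restricting to $r$ squares is the factorization of \citet{burer}. A rank-deficient second-order critical point is globally optimal \citep{journee}. For generic semidefinite programs with $n$ constraints, a rank of order $\sqrt n$ excludes spurious critical points \citep{boumal}, and this order is needed in general \citep{waldspurger}. In our problem the number of events plays the role of $n$. For synchronization problems, \citet{mei} bound the suboptimality at rank $r$ by $O(1/r)$. A bound of this kind reaches nonparametric accuracy only when $r$ is a power of $T$.

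Small ranks are known to suffice under special structure: strong convexity in the matrix variable \citep{zhang}, random measurements that determine the matrix \citep{mcrae25}, or graph Laplacians with small noise \citep{mcrae}. For univariate polynomials, two squares suffice when the objective depends only on their sum \citep{legat}; see \citet{blekherman} for other varieties. None of these results covers a kernel penalty of higher order on the factors.

\head{Nonparametric estimation of MHPs.} Rates of convergence are known for penalized projection estimators \citep{reynaud} and for posterior distributions \citep{donnet}. \citet{bonnet} give an RKHS method for nonlinear processes. These works do not address local minima.

\subsection{Challenges and Our Contributions}

There are three difficulties. (i) With $G=(g_1,\dots,g_r)$, the likelihood sees only the diagonal of the matrix $G(x)\cdot G(y)$, so no restricted isometry property holds. (ii) An additive error of order $1/r$ is much larger than the statistical error. (iii) The direction $G/|G|$ is singular where $G$ vanishes, and a good estimate has to be small wherever the truth is.

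We test the Hessian along the columns of $wI-M$. Here $w$ is a root of the true triggering function, and $M$ is a substitute for $wGG^\top/|G|^2$. Averaging over tangent directions in this way comes from the theory of harmonic maps \citep{leung}, and it is used by \citet{mei} and \citet{mcrae}. Our main new step, Lemma~\ref{lem:test}, constructs $M$ at a cost bounded by a constant times \emph{the error of $G$ itself}, uniformly in $r$. The additive error $1/r$ becomes a relative error and can be absorbed. Near the zeros of $w$, the construction uses a variable length scale in the spirit of \citet{fefferman}.

This gives the minimax rate at every approximate second-order critical point (Theorem~\ref{thm:rate}). The resulting bound on the norm of $G$ forces its components to span a space of bounded dimension, which gives exact global optimality (Theorem~\ref{thm:global}). Conversely, we show that $d$ or fewer squares do not suffice (Theorem~\ref{thm:lower}).

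\subsection{Organization of This Paper}

Section~\ref{sec:prelim} collects preliminaries, and Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:results} states the results, whose proofs are in the appendices.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean and Frobenius norms. For a vector- or matrix-valued function, a squared Hilbert norm is the sum over its entries. The constants $C,c>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $p$, $d$, the kernel and the bounds in our assumptions. They never depend on $T$, on $r$ or on the candidate estimate.

\section{Preliminaries}\label{sec:prelim}

\subsection{Reproducing Kernel Hilbert Spaces}

Let $\cX=[0,1]^d$ be the space of lags and marks; $d=1$ is the unmarked case. Let $s>d/2$ be an integer. Let $\cH$ be the Sobolev space $H^s(\cX)$, with any Hilbert norm equivalent to the usual one. This covers spline kernels and Mat\'ern kernels of smoothness $s-d/2$.

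For a box $Q$, let $\|\phi\|_Q$ be the $H^s$ norm of $\phi$ after $Q$ is rescaled to the unit cube. Let $[\phi]_Q$ be the $L^2$ norm of the derivatives of order $s$ after the same rescaling. We use four standard facts (\citealp{adams}; \citealp[Chapter~13]{taylor}).
\begin{itemize}
\item[(S1)] $\|\phi\|_Q$ controls the supremum and a H\"older seminorm of the rescaled function. Moreover, $\|\phi\|_Q^2\asymp|Q|^{-1}\int_Q|\phi|^2+[\phi]_Q^2$.
\item[(S2)] Some polynomial $\phi_0$ of degree less than $s$ satisfies $\|\phi-\phi_0\|_Q\lesssim[\phi]_Q$.
\item[(S3)] $\|\phi\phi'\|_Q\lesssim\sup_Q|\phi|\,\|\phi'\|_Q+\|\phi\|_Q\sup_Q|\phi'|\lesssim\|\phi\|_Q\|\phi'\|_Q$.
\item[(S4)] If $\gamma:\R\to\R$ is smooth and $\phi$ is scalar with $|\phi|\le B$, then $\|\gamma\circ\phi\|_Q\le C_{\gamma,B}(1+\|\phi\|_Q)$.
\end{itemize}
Facts (S1)--(S3) hold for functions with values in Euclidean spaces, and for any bilinear product of norm at most one, with constants independent of the dimensions of these spaces. For (S1) and (S2), sum over the coordinates. Fact (S3) follows from the Gagliardo--Nirenberg inequality, whose proof by integration by parts applies to Hilbert-valued functions.

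\subsection{Estimation of Multivariate Hawkes Processes}

The process is empty before time $0$ and is observed on $[0,T]$. The likelihood separates over $i$, so we fix $i$ and drop it from the notation. Let $t_1,t_2,\dots$ be the events of type $i$ in $[0,T]$, and put
\[
x_m(t)=(t-\tau_m,v_m),\qquad \Lambda_j\phi(t)=\sum_{m\in W_j(t)}\phi(x_m(t)).
\]
A parameter $\theta=(\mu,f_1,\dots,f_p)$ has intensity $\lambda=\mu+\sum_j\Lambda_jf_j$. Its normalized negative log-likelihood is the convex function
\[
\cL(\theta)=\frac1T\int_0^T\lambda(t)\ud t-\frac1T\sum_n\log\lambda(t_n).
\]
The derivative of $\cL$ with respect to $f_j$ in the direction $\phi$ is
\begin{equation}\label{eq:nu}
\nu_j(\phi)=\frac1T\int_0^T\Lambda_j\phi(t)\ud t-\frac1T\sum_n\frac{\Lambda_j\phi(t_n)}{\lambda(t_n)}.
\end{equation}
A star denotes a value at the true parameter.

\section{Problem Formulation}\label{sec:problem}

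\begin{assumption}\label{asm:process}
The base intensities lie in $[\mu_{\min},\mu_{\max}]$, where $\mu_{\min}>0$. Each mark of type $j$ is drawn independently of the past from a density $\pi_j$ on $[0,1]^{d-1}$ that is bounded above and away from zero. The true triggering functions are $f^*_{i,j}=w_{i,j}^2$, with $\|w_{i,j}\|_\cH\le U$. The matrix with entries $\iint f^*_{i,j}(t,v)\pi_j(v)\ud t\ud v$ has spectral radius at most $\rho<1$.
\end{assumption}

\begin{assumption}\label{asm:zeros}
At least one of the following holds.
\begin{itemize}
\item[(a)] $s=2$, and hence $d\le3$.
\item[(b)] Each $w_{i,j}$ either vanishes identically or satisfies $|w_{i,j}|\ge w_{\min}>0$ on $\cX$.
\end{itemize}
\end{assumption}

We do not assume that the number of events in a window is bounded. Case (a) is the setting of cubic and thin-plate splines, and it places no condition on the zeros.

\begin{example}
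Subject to stability, and after the window is rescaled, case (b) covers networks with absent edges and with exponential, power-law or Gaussian-shaped triggering functions. Case (a) also covers a smooth response that vanishes during a latency period. It covers the test function $(1+\cos\pi t)e^{-t}/2$ of \citet{yang} as well, although its smooth root changes sign.
\end{example}

\subsection{A Sum-of-Squares Objective Function}

For $b\in\R^2$ and $G_1,\dots,G_p\in\cH^r$, set $\mu=\mu_{\min}+|b|^2$ and $f_j=|G_j|^2$. We minimize, without constraints,
\begin{equation}\label{eq:J}
J_r(b,G)=\cL(\mu,f_1,\dots,f_p)+\zeta\sum_{j=1}^p\|G_j\|_\cH^2,
\qquad \zeta=\ell^{2s},\quad \ell=\lceil T^{1/(2s+d)}\rceil^{-1}.
\end{equation}
Thus $\zeta\asymp T^{-2s/(2s+d)}$. A constant factor in $\zeta$ can be absorbed into the norm of $\cH$.

\begin{definition}
A point of $\R^2\times\cH^{pr}$ is \emph{second-order critical} if $\nabla J_r=0$ and $\nabla^2J_r\succeq0$ there. It is \emph{nearly critical} if $\|\nabla J_r\|\le\zeta$ and $\nabla^2J_r\succeq-\zeta I$.
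\end{definition}

Every local minimizer is second-order critical, and hence nearly critical.

\section{Projection-Free Estimation for Multivariate Hawkes Processes}\label{sec:alg}

Following \citet{flaxman}, we absorb the integral in $\cL$ into the penalty. Let $K_j$ be the reproducing kernel of $\cH$ under the norm
\[
\|g\|_{(j)}^2=\zeta\|g\|_\cH^2+\frac1T\int_0^T\Lambda_j(g^2)(t)\ud t .
\]
Then
\begin{equation}\label{eq:absorbed}
J_r=\mu_{\min}+|b|^2+\sum_j\|G_j\|_{(j)}^2-\frac1T\sum_n\log\lambda(t_n).
\end{equation}
Let $V_j$ be the span of the functions $K_j(x_m(t_n),\cdot)$ with $m\in W_j(t_n)$, and let $V=\R^2\times\prod_jV_j^r$. Gradient descent in these norms stays in the finite-dimensional space $V$. With step size $\eta$, it reads
\begin{equation}\label{eq:gd}
\begin{aligned}
b&\leftarrow(1-2\eta)b+\frac{2\eta}T\sum_n\frac b{\lambda(t_n)},\\
G_j&\leftarrow(1-2\eta)G_j+\frac{2\eta}T\sum_n\sum_{m\in W_j(t_n)}\frac{G_j(x_m(t_n))}{\lambda(t_n)}K_j(x_m(t_n),\cdot).
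\end{aligned}
\end{equation}
The kernels $K_j$ are computed once, and every iterate defines nonnegative triggering functions. One step takes at most $r$ times the time and memory of a step with a single square.

\section{Theoretical Properties}\label{sec:results}

Throughout, $\Omega_T$ is the event of Lemma~\ref{lem:sample} in Appendix~\ref{app:sample}. It depends only on the sample and the true parameter, and it has probability at least $1-CT^{-c}$. All statements are for $T$ larger than a constant.

\subsection{Error Bounds and Global Optimality}

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{asm:process} and~\ref{asm:zeros}, there is a constant $r_0$ with the following property. On $\Omega_T$, for every $r\ge r_0$, every nearly critical point of $J_r$ satisfies $\max_j\|G_j\|_\cH\le C$ and
\begin{equation}\label{eq:rate}
|\mu-\mu^*|^2+\sum_{j=1}^p\big\||G_j|^2-f_j^*\big\|_{L^2}^2\le C\,T^{-2s/(2s+d)}.
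\end{equation}
\end{theorem}

When $s=2$, one value of $r_0$ serves all the processes of Assumption~\ref{asm:process}, whatever their zero sets. For positive triggering functions, no spurious critical points remain at all.

\begin{theorem}\label{thm:global}
Suppose that Assumption~\ref{asm:process} holds and that $|w_{i,j}|\ge w_{\min}>0$ for all $i,j$. There is a constant $r_1$ such that, on $\Omega_T$ and for every $r\ge r_1$, every second-order critical point $(b,G)$ of $J_r$ satisfies
\[
J_r(b,G)=\min_{1\le r'\le\infty}\ \inf J_{r'} .
\]
\end{theorem}

The right-hand side is the value of the convex, trace-penalized program over positive semidefinite operators in the model of \citet{marteau}. Local search with a bounded number of functions therefore solves that program exactly, although its size grows with $T$.

\subsection{Lower Bounds}

The next result shows that the extra squares are needed. In particular, $r_0$ and $r_1$ must in general exceed $d$.

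\begin{theorem}\label{thm:lower}
Let $1\le r\le d$. There is a process with $p=1$ and a smooth positive triggering function, independent of $T$, for which the following holds on $\Omega_T$. Every global minimizer of $J_r$ satisfies \eqref{eq:rate}, but $J_r$ has a local minimizer with
\[
\big\||G|^2-f^*\big\|_{L^2}^2\ge c\,T^{-r/(2s+d)}.
\]
\end{theorem}

For an unmarked process and one square, this error is $T^{-1/(2s+1)}$, so it becomes worse as the kernel becomes smoother. The proof traps a topological defect of $G$ in a valley of $f^*$. The mechanism is familiar from phase transition models; compare \citet{kohn}.

For completeness, we record that \eqref{eq:rate} cannot be improved. The argument is the standard one.

\begin{proposition}\label{prop:minimax}
If $w_{\min}$ is small enough, every estimator has worst-case squared $L^2$ risk at least $cT^{-2s/(2s+d)}$ over the processes of Theorem~\ref{thm:global}.
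\end{proposition}

\subsection{Convergence of Gradient Descent}

\begin{corollary}\label{cor:gd}
Assume the setting of Theorem~\ref{thm:rate}, with $r\ge r_0$, and work on $\Omega_T$. The gradient of $J_r$ on $V$ has a Lipschitz constant $\beta_1\le T^C$, and the following hold.
\begin{itemize}
\item[(i)] For $0<\eta<1/\beta_1$ and almost every initial point in $V$, the iteration \eqref{eq:gd} converges to a point that satisfies \eqref{eq:rate}. In the setting of Theorem~\ref{thm:global}, with $r\ge r_1$, this point is a global minimizer.
\item[(ii)] Started at zero, the perturbed gradient descent of \citet{jin} returns a point that satisfies \eqref{eq:rate} within $T^C\log^4(2r/\delta)$ steps, with probability at least $1-\delta$.
\end{itemize}
\end{corollary}

By the Borel--Cantelli lemma, $\Omega_T$ almost surely holds for all large $T=2^k$. The results therefore also apply to a learner that refits along a stream at these times.

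\section{Conclusion and Discussions}

We showed that writing a triggering function as one square can create statistically harmful local minima, and that a bounded number of squares removes them. Nonnegativity can thus be enforced without projections and without a good initial point.

Several questions remain open. Our constants $r_0$ and $r_1$ depend on the model class, and we have not determined their smallest values. For $s\ge3$ we do not treat functions that vanish on only part of $\cX$. The proof for $s=2$ uses the fact that a sum of squares of affine functions determines its Gram matrix, and this fails for quadratics, since $(1-x^2)^2+(2x)^2=(1+x^2)^2$. The Gaussian kernel is not covered. Finally, the algorithm revisits the data, and we do not claim a regret bound for a single-pass recursion.

\begin{thebibliography}{99}\small
\bibitem[Absil et~al.(2005)]{absil} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
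\bibitem[Adams and Fournier(2003)]{adams} R. Adams and J. Fournier. \emph{Sobolev Spaces}. Academic Press, 2003.
\bibitem[Blekherman et~al.(2024)]{blekherman} G. Blekherman, R. Sinn, M. Velasco and S. Zhang. Spurious local minima in nonconvex sum-of-squares optimization. arXiv:2411.02208.
\bibitem[Bonnet and Sangnier(2024)]{bonnet} A. Bonnet and M. Sangnier. Nonparametric estimation of Hawkes processes with RKHSs. arXiv:2411.00621.
\bibitem[Boumal et~al.(2016)]{boumal} N. Boumal, V. Voroninski and A. Bandeira. The non-convex Burer--Monteiro approach works on smooth semidefinite programs. \emph{NIPS}, 2016.
\bibitem[Burer and Monteiro(2003)]{burer} S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.} 95, 2003.
\bibitem[Donnet et~al.(2020)]{donnet} S. Donnet, V. Rivoirard and J. Rousseau. Nonparametric Bayesian estimation for multivariate Hawkes processes. \emph{Ann. Statist.} 48, 2020.
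\bibitem[Fefferman and Phong(1978)]{fefferman} C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. \emph{Proc. Natl. Acad. Sci. USA} 75, 1978.
\bibitem[Flaxman et~al.(2017)]{flaxman} S. Flaxman, Y. W. Teh and D. Sejdinovic. Poisson intensity estimation with reproducing kernels. \emph{Electron. J. Stat.} 11, 2017.
\bibitem[Good and Gaskins(1971)]{good} I. J. Good and R. A. Gaskins. Nonparametric roughness penalties for probability densities. \emph{Biometrika} 58, 1971.
\bibitem[Hawkes(1971)]{hawkes} A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika} 58, 1971.
\bibitem[Hawkes and Oakes(1974)]{oakes} A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.} 11, 1974.
\bibitem[Jin et~al.(2017)]{jin} C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
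\bibitem[John and Hensman(2018)]{john} S. T. John and J. Hensman. Large-scale Cox process inference using variational Fourier features. \emph{ICML}, 2018.
\bibitem[Journ\'ee et~al.(2010)]{journee} M. Journ\'ee, F. Bach, P.-A. Absil and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. \emph{SIAM J. Optim.} 20, 2010.
\bibitem[Kohn and Sternberg(1989)]{kohn} R. Kohn and P. Sternberg. Local minimisers and singular perturbations. \emph{Proc. Roy. Soc. Edinburgh A} 111, 1989.
\bibitem[Last and Penrose(2017)]{last} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem[Lee et~al.(2019)]{lee} J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 2019.
\bibitem[Legat et~al.(2023)]{legat} B. Legat, C. Yuan and P. Parrilo. Low-rank univariate sum of squares has no spurious local minima. \emph{SIAM J. Optim.} 33, 2023.
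\bibitem[Leung(1982)]{leung} P.-F. Leung. On the stability of harmonic maps. \emph{Lecture Notes in Math.} 949, 1982.
\bibitem[Marteau-Ferey et~al.(2020)]{marteau} U. Marteau-Ferey, F. Bach and A. Rudi. Non-parametric models for non-negative functions. \emph{NeurIPS}, 2020.
\bibitem[McRae(2025)]{mcrae25} A. McRae. Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization. Preprint, 2025.
\bibitem[McRae and Boumal(2024)]{mcrae} A. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. \emph{SIAM J. Optim.} 34, 2024.
\bibitem[Mei et~al.(2017)]{mei} S. Mei, T. Misiakiewicz, A. Montanari and R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. \emph{COLT}, 2017.
\bibitem[Mutn\'y and Krause(2021)]{mutny} M. Mutn\'y and A. Krause. Sensing Cox processes via posterior sampling and positive bases. arXiv:2110.11181.
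\bibitem[Reynaud-Bouret and Schbath(2010)]{reynaud} P. Reynaud-Bouret and S. Schbath. Adaptive estimation for Hawkes processes; application to genome analysis. \emph{Ann. Statist.} 38, 2010.
\bibitem[Taylor(2011)]{taylor} M. Taylor. \emph{Partial Differential Equations III}. Springer, 2011.
\bibitem[Tsybakov(2009)]{tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Waldspurger and Waters(2020)]{waldspurger} I. Waldspurger and A. Waters. Rank optimality for the Burer--Monteiro factorization. \emph{SIAM J. Optim.} 30, 2020.
\bibitem[Yang et~al.(2018)]{yang} Y. Yang, J. Etesami, N. He and N. Kiyavash. Nonparametric Hawkes processes: online estimation and generalization bounds. arXiv:1801.08273.
\bibitem[Yang et~al.(2019)]{yang19} Y. Yang, H. Wang, N. Kiyavash and N. He. Learning positive functions with pseudo mirror descent. \emph{NeurIPS}, 2019.
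\bibitem[Zhang(2022)]{zhang} R. Y. Zhang. Improved global guarantees for the nonconvex Burer--Monteiro factorization via rank overparameterization. arXiv:2207.01789.
\end{thebibliography}

\appendix

\section{Regularity of the Sample}\label{app:sample}

\head{General settings for the proofs.} Partition $\cX$ into \emph{cells} of side $\ell$. By (S1),
\begin{equation}\label{eq:zeta}
\|\phi\|_\zeta^2:=\|\phi\|_{L^2}^2+\zeta\|\phi\|_\cH^2\asymp\ell^d\sum_{\text{cells }Q}\|\phi\|_Q^2 .
\end{equation}
Fix an integer $k_0$ with the following property: if one point $x_\alpha$ is chosen in each of the $k_0^d$ equal subcubes of the unit cube, then $\sup|P|\le2\max_\alpha|P(x_\alpha)|$ for all polynomials $P$ of degree at most $2s$. Such a $k_0$ exists because $\sup|\nabla P|\lesssim\sup|P|$. Divide each cell into $k_0^d$ equal \emph{subcells}.

Let $\kappa(t)=1+\sum_j|W_j(t)|$, and define
\[
\Pi_j=\frac1T\sum_n\kappa(t_n)\sum_{m\in W_j(t_n)}\delta_{x_m(t_n)},\qquad
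\Gamma_j=\frac1T\sum_{n:\,\kappa(t_n)=2}\ \sum_{m\in W_j(t_n)}\delta_{x_m(t_n)}.
\]
The measure $\Gamma_j$ records the events whose window holds exactly one event, of type $j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\frac1T\sum_n\big(\Lambda_j\phi(t_n)\big)^2\le\int\phi^2\ud\Pi_j .
\end{equation}

\begin{lemma}\label{lem:sample}
Under Assumption~\ref{asm:process}, the following hold for all $j$ on an event $\Omega_T$ of probability at least $1-CT^{-c}$.
\begin{itemize}
\item[(a)] Every subcell $A$ satisfies $c\ell^d\le\Gamma_j(A)\le\Pi_j(A)\le C\ell^d$. At least $cT$ of the $t_n$ have $\kappa(t_n)=1$, and there are at most $CT$ events in all.
\item[(b)] $|\partial_\mu\cL(\theta^*)|\le\sqrt\zeta$, and $|\nu_j^*(\phi)|\le C\sqrt\zeta\,\|\phi\|_\zeta$ for all $\phi\in\cH$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: Expectations.} The process is a Poisson superposition of clusters \citep{oakes}. Each cluster is a subcritical multitype branching process whose offspring numbers are mixed Poisson with bounded means. Cluster sizes therefore have bounded moments of every order, uniformly in the mark of the root. The same is true of $\kappa(t)$, and all intensities are at most $C\kappa(t)$.

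By the linearity of \eqref{eq:intensity}, inserting an event at $(\tau,v)$ adds, in law, an independent cluster. Call its size $Z_v$. The Mecke formula for the Poisson embedding of the process gives, for each fixed $k$ and every Borel set $A\subset\cX$,
\begin{equation}\label{eq:palm}
\Ex\big[\kappa(t)^k\Lambda_j\mathbf 1_A(t)\big]
\le\iint_{\tau\ge0,\ (t-\tau,v)\in A}\Ex\big[\lambda^*_j(\tau)(\kappa(t)+Z_v)^k\big]\pi_j(v)\ud\tau\ud v\lesssim|A|.
\end{equation}
Replacing the sum over $n$ by its compensator, we obtain $\Ex\,\Pi_j(A)\lesssim|A|$.

For $t\ge1$, condition on the history before $t-1$. The probability of an empty window $[t-1,t)$ is at least $e^{-C\kappa(t-1)}$. The density of any configuration with one event in this window is at least $ce^{-C\kappa(t-1)}$. By Jensen's inequality, both bounds have expectation at least $c$. Since $\lambda^*\ge\mu_{\min}$, it follows that $\Ex\,\Gamma_j(A)\gtrsim|A|$, and that the expected number of $t_n$ with $\kappa(t_n)=1$ is at least $cT$.

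\head{Step 2: Variances.} We use the Poincar\'e inequality for Poisson processes \citep[Theorem~18.7]{last}. It bounds the variance of a functional by the expected squared effect of adding one point, integrated against the intensity measure. We apply it to the Poisson process of clusters.

Add a cluster of size $Z$ with its root at time $\tau\in[0,T]$. Only the terms with $t_n\in[\tau,\tau+Z]$ change. Let $Z'$ be the number of original events in $[\tau-1,\tau+Z]$. The absolute changes of $T\Pi_j(A)$, summed over all subcells $A$, are at most $2(1+Z+Z')^3$, and this quantity has a bounded second moment. Hence
\begin{equation}\label{eq:var}
\sum_A\operatorname{Var}\big(T\Pi_j(A)\big)\lesssim T .
\end{equation}
The same argument applies with cells in place of subcells, to $\Gamma_j$, and to the two counts in (a). By Chebyshev's inequality, (a) fails with probability at most $C/(T\ell^{2d})\asymp\ell^{2s-d}$.

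\head{Step 3: The score.} Let $N_i$ count the $t_n$, and write $\mathrm d\tilde N=\mathrm dN_i-\lambda^*\mathrm dt$. The variable $\partial_\mu\cL(\theta^*)=-T^{-1}\int\mathrm d\tilde N/\lambda^*$ is centered with variance $O(1/T)$. The first bound in (b) thus fails with probability $O(\ell^d)$.

For a cell $Q$ and $x\in Q$, let $k_x$ represent evaluation at $x$ in the Hilbert space with norm $\|\cdot\|_Q$. By (S1), $\|k_x\|_Q\lesssim1$. Define the martingales
\[
Y_Q(t)=\int_0^t\Phi_Q\ud\tilde N,\qquad
\Phi_Q(t)=\frac1{\lambda^*(t)}\sum_{m\in W_j(t):\,x_m(t)\in Q}k_{x_m(t)} .
\]
Then $T\nu_j^*(\phi)=-\sum_Q\langle Y_Q(T),\phi\rangle_Q$. In view of \eqref{eq:zeta} and $1/(T\ell^d)\asymp\zeta$, it suffices to prove that $\sum_Q\|Y_Q(T)\|_Q^2\lesssim T$.

The quadratic variation of $Y_Q$ is at most $CT\Pi_j(Q)$. By the product rule,
\[
\sum_Q\|Y_Q(T)\|_Q^2\le CT\,\Pi_j(\cX)+2\Xi,\qquad
\Xi=\int_0^T\sum_Q\langle Y_Q(t-),\Phi_Q(t)\rangle_Q\ud\tilde N(t).
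\]
The first term is $O(T)$ when (a) holds. The Burkholder--Davis--Gundy inequality in Hilbert space and \eqref{eq:var} give
\[
\sum_Q\Ex\sup_{t\le T}\|Y_Q(t)\|_Q^4\lesssim\sum_Q\Ex\big(T\Pi_j(Q)\big)^2\lesssim T^2\ell^d+T\lesssim T^2\ell^d .
\]
Since $\sum_Q\|\Phi_Q\|_Q\lesssim\kappa/\lambda^*$, the Cauchy--Schwarz inequality yields
\[
\Ex\,\Xi^2\lesssim\int_0^T\Ex\Big[\kappa(t)^2\max_Q\|Y_Q(t)\|_Q^2\Big]\ud t\lesssim T^2\ell^{d/2}.
\]
Thus $|\Xi|\le T$ except with probability $O(\ell^{d/2})$.
\end{proof}

\section{Curvature of the Likelihood}

Let $\psi(y)=\min(y^2,|y|)$. We will use that $\psi(y+y')\lesssim\psi(y)+\psi(y')$, and that $\psi(y)\lesssim e$ is equivalent to $|y|\lesssim\sqrt e+e$.

\begin{lemma}\label{lem:local}
Let $Q$ be a box, and let the measure $\sigma$ give mass at least $c$ to each of its $k_0^d$ equal sub-boxes. Let $G\in\cH^r$ and $w\in\cH$, with $|w|\le C$ on $Q$. Put $\Delta=|G|^2-w^2$ and
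\[
e=\int_Q\psi(\Delta)\ud\sigma+[G]_Q^2+[w]_Q^2 .
\]
Then $\|G\|_Q^2+\|w\|_Q^2\lesssim1+e$ and $\|\Delta\|_Q\lesssim\sqrt e+e$.
\end{lemma}

\begin{proof}
Each sub-box contains a point $x_\alpha$ with $|\Delta(x_\alpha)|\lesssim\sqrt e+e$, and hence with $|G(x_\alpha)|^2\lesssim1+e$. By (S2), there are polynomials $G_0,w_0$ within $C\sqrt e$ of $G,w$ in $\|\cdot\|_Q$. Their values at the $x_\alpha$ are $O(\sqrt{1+e})$. By the choice of $k_0$, so are their norms, and the first claim follows.

By (S3), the polynomial $\Delta_0=|G_0|^2-w_0^2$ satisfies $\|\Delta-\Delta_0\|_Q\lesssim\sqrt{e(1+e)}$. Its values at the $x_\alpha$, and therefore its norm, are $O(\sqrt e+e)$.
\end{proof}

Consider an arbitrary point $(b,G)$ with any number of squares. Write $\Delta_j=|G_j|^2-w_j^2$, and define
\[
\cB=\cL(\theta)-\cL(\theta^*)-\nabla\cL(\theta^*)[\theta-\theta^*],\qquad
\cE=\cB+\zeta\sum_j\|G_j\|_\cH^2+\zeta .
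\]
Explicitly, $\cB=T^{-1}\sum_nq(t_n)$, where $q=\lambda/\lambda^*-1-\log(\lambda/\lambda^*)$. Elementary calculus gives
\begin{equation}\label{eq:q}
\frac{(\lambda-\lambda^*)^2}{2\lambda^*\max(\lambda,\lambda^*)}\le q\le\frac{(\lambda-\lambda^*)^2}{\lambda\lambda^*}.
\end{equation}

\begin{lemma}\label{lem:curv}
Under Assumption~\ref{asm:process}, the following hold on $\Omega_T$ for every $(b,G)$ and every $j$.
\begin{itemize}
\item[(a)] $\psi(\mu-\mu^*)\lesssim\cE$. There are numbers $e_Q\ge0$, one for each cell, with $\ell^d\sum_Qe_Q\lesssim\cE$ and $\|\Delta_j\|_Q\lesssim\sqrt{e_Q}+e_Q$. In particular,
\[
\int_\cX\psi(\Delta_j)\ud x\lesssim\cE,\qquad\|\Delta_j\|_\zeta\lesssim\sqrt\cE+\ell^{-d/2}\cE .
\]
\item[(b)] $\cE/2-C\zeta\le J_r(b,G)-\cL(\theta^*)\le C\cE$.
\item[(c)] $|\nu_j(\phi)|\lesssim\sqrt\cE\,\|\phi\|_\zeta$ for all $\phi\in\cH$.
\end{itemize}
\end{lemma}

\begin{proof}
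(a) When $\kappa(t_n)\le2$, the true intensity is bounded above and below, so \eqref{eq:q} gives $q\gtrsim\psi(\lambda-\lambda^*)$. Keeping only these terms, we get
\[
\cB\gtrsim\psi(\mu-\mu^*)+\int\psi(\mu-\mu^*+\Delta_j)\ud\Gamma_j .
\]
Since $\Gamma_j(\cX)\lesssim1$, it follows that $\int\psi(\Delta_j)\ud\Gamma_j\lesssim\cB$. Apply Lemma~\ref{lem:local} on each cell with $\sigma=\ell^{-d}\Gamma_j$. The last bound follows from \eqref{eq:zeta} and $\sum e_Q^2\le(\sum e_Q)^2$.

(b) We have $J_r-\cL(\theta^*)=\cE-\zeta+\nabla\cL(\theta^*)[\theta-\theta^*]$. By (a) and Lemma~\ref{lem:sample}(b), the last term is at most $C\sqrt{\zeta\cE}+C\ell^{s-d/2}\cE$ in absolute value. This is at most $\cE/2+C\zeta$ for large $T$.

(c) By \eqref{eq:q}, $(1/\lambda-1/\lambda^*)^2\le2q/\mu_{\min}^2$. Hence \eqref{eq:nu} and \eqref{eq:cs} give $|\nu_j(\phi)-\nu_j^*(\phi)|^2\lesssim\cB\int\phi^2\ud\Pi_j$. By Lemma~\ref{lem:sample}(a), (S1) and \eqref{eq:zeta}, the integral is at most $C\|\phi\|_\zeta^2$. Lemma~\ref{lem:sample}(b) completes the proof.
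\end{proof}

\section{Construction of the Test Directions}

The following lemma is deterministic and does not involve the loss.

\begin{lemma}\label{lem:test}
Let $\|w\|_\cH\le U$. Suppose that $s=2$, or $w\equiv0$, or $|w|\ge w_{\min}$. Let $\Pi$ be a measure with mass at most $C\ell^d$ on each cell. For any $r$ and any $G\in\cH^r$, put
\[
\Delta=|G|^2-w^2,\qquad E=\int_\cX\psi(\Delta)\ud x+\zeta\|G\|_\cH^2+\zeta .
\]
There is a symmetric matrix function $M\in\cH^{r\times r}$ such that $D=wG-MG$ and $\Theta=w^2-2w\tr M+|M|^2$ satisfy
\[
\zeta\|M\|_\cH^2+\int|D|^2\ud\Pi+\|\Theta\|_\zeta^2\lesssim E .
\]
\end{lemma}

If $w\equiv0$, take $M=0$. In the other cases, the choice $M=wGG^\top/|G|^2$ would give $D=0$ and $\Theta=0$, but its norm is not controlled. Note that $\|w\|_\infty\lesssim1$ by (S1).

\subsection{The Case $|w|\ge w_{\min}$}

Let $e_Q$ be the quantity of Lemma~\ref{lem:local} on the cell $Q$, with $\sigma$ the normalized Lebesgue measure. Then $\ell^d\sum_Qe_Q\lesssim E$. Choose a constant $e_0>0$ such that $e_Q\le e_0$ implies $\sup_Q|\Delta|\le w_{\min}^2/2$. Call a cell \emph{bad} if $e_Q>e_0$, and \emph{clear} if it shares no vertex with a bad cell. Then
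\begin{equation}\label{eq:bad}
\ell^d\sum_{Q\text{ not clear}}(1+e_Q)\lesssim E .
\end{equation}

Take a smooth $\chi:\cX\to[0,1]$ that vanishes on the bad cells, equals one on the clear cells, and has $\|\chi\|_Q\lesssim1$ on every cell. Put $\tilde G=\chi G$. On the cells that are not bad, $\|G\|_Q\lesssim1$. Hence $\|\tilde G\|_\infty\lesssim1$, and $\zeta\|\tilde G\|_\cH^2\lesssim E$ by \eqref{eq:bad}.

Fix a smooth function $\gamma$ with $\gamma(y)=1/y$ for $y\ge w_{\min}^2/2$, and set
\[
M=w\,\gamma(|\tilde G|^2)\,\tilde G\tilde G^\top,\qquad\text{so that}\qquad
\Theta=w^2\big(1-\gamma(|\tilde G|^2)|\tilde G|^2\big)^2 .
\]
All factors are uniformly bounded. Thus (S3) and (S4), applied on $\cX$, give the linear bound $\|M\|_\cH+\|\Theta\|_\cH\lesssim1+\|\tilde G\|_\cH$. On the clear cells, $D=0$ and $\Theta=0$. On every other cell, $|\Theta|\lesssim1$ and $|D|^2\lesssim|G|^2\lesssim1+e_Q$. The claim now follows from \eqref{eq:bad}. \qed

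\subsection{The Case $s=2$}

Here $\zeta=\ell^4$ and $d\le3$. If $\|w\|_\infty<\ell^2$, then $M=0$ works, because $|D|^2\lesssim\zeta\|G\|_\cH^2$ and $\|w^2\|_\zeta^2\lesssim\zeta$. Assume from now on that $\|w\|_\infty\ge\ell^2$.

\head{Step 1: A covering adapted to $w$.} Let $Q(x,L)=\cX\cap(x+[-L,L]^d)$. For $x\in\cX$, let $L(x)\in(0,1]$ be the unique solution of
\[
L^2\sup_{Q(x,L)}|w|=\ell^2 .
\]
Then $L(x)\gtrsim\ell$. The function $L$ is $1$-Lipschitz for the maximum norm, because $Q(x,L)\subset Q(y,L+|x-y|_\infty)$.

Choose a maximal family of points $x_k$ for which the boxes $Q(x_k,L_k/100)$ are disjoint, where $L_k=L(x_k)$. Put
\[
S_k=Q(x_k,L_k/10),\qquad Q_k=Q(x_k,L_k/2),\qquad a_k=\ell^2/L_k^2=\sup_{Q(x_k,L_k)}|w|\lesssim1 .
\]
Write $k\sim k'$ if $S_k$ meets $S_{k'}$; in particular $k\sim k$. The Lipschitz property has the following consequences.
\begin{itemize}
\item The boxes $Q(x_k,L_k/20)$ cover $\cX$, by maximality.
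\item On $Q_k$ we have $L/L_k\in[1/2,3/2]$. By comparing volumes, the $Q_k$ have bounded overlap, and each $k$ has a bounded number of neighbors.
\item If $k\sim k'$, then $L_k/L_{k'}\in[9/11,11/9]$ and $S_k\subset Q_{k'}$.
\end{itemize}
There is therefore a smooth partition of unity $(\chi_k)$ on $\cX$, with $\chi_k$ supported in $S_k$ and $|\nabla^j\chi_k|\lesssim L_k^{-j}$ for $j\le2$.

\head{Step 2: Local errors.} Let $\omega_k$ be the uniform distance, on $Q(x_k,L_k)$, from $w$ to the affine functions. Define
\[
\varepsilon_k^2=\frac1{|Q_k|}\int_{Q_k}\psi(\Delta/a_k^2)\ud x+a_k^{-2}\big([G]_{Q_k}^2+[w]_{Q_k}^2+\omega_k^2\big).
\]
We claim that
\begin{equation}\label{eq:budget}
\sum_ka_k^4L_k^d\varepsilon_k^2\lesssim E .
\end{equation}
For the first term, use $a_k^4\psi(\Delta/a_k^2)=\min(\Delta^2,a_k^2|\Delta|)\lesssim\psi(\Delta)$ and the bounded overlap. Since $a_k^2L_k^4=\zeta$, we also have $a_k^2L_k^d[G]_{Q_k}^2\asymp\zeta\int_{Q_k}|\nabla^2G|^2$, and likewise for $w$.

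For the last term, note that $W^{2,7/4}$ embeds in $L^\infty$ when $d\le3$. Hence $\omega_k\lesssim L_k^2F^{4/7}$ throughout $Q_k$, where $F$ is the Hardy--Littlewood maximal function of $|\nabla^2w|^{7/4}\mathbf 1_\cX$. The maximal inequality in $L^{8/7}$ gives
\[
\sum_ka_k^2L_k^d\omega_k^2\lesssim\zeta\int F^{8/7}\ud x\lesssim\zeta U^2 .
\]
This proves \eqref{eq:budget}.

In Steps 3 and 4, when we work on $Q_k$ or $S_k$, we divide $G,w,M$ by $a_k$ and $\Delta,D,\Theta$ by $a_k^2$. Neighboring indices give comparable normalizations. In these units, $|w|\le1$ on $Q_k$, and Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:normalized}
\|G\|_{Q_k}+\|w\|_{Q_k}\lesssim1+\varepsilon_k,\qquad\|\Delta\|_{Q_k}\lesssim\varepsilon_k+\varepsilon_k^2 .
\end{equation}

\head{Step 3: Local directions.} Call $k$ \emph{good} if $\varepsilon_k\le\varepsilon_0$, where $\varepsilon_0\le1/2$ is a small constant. For good $k$, the function $w$ has supremum one on $Q(x_k,L_k)$ in absolute value, and it is within $\varepsilon_0$ of an affine function there. The uniform norms of an affine function on $Q(x_k,L_k)$ and on $S_k$ are comparable. For small $\varepsilon_0$, this gives
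\begin{equation}\label{eq:wlarge}
\|w\|_{S_k}\gtrsim1 .
\end{equation}

Next we show that, for good $k$, there is a unit vector $u_k\in\R^r$ with
\begin{equation}\label{eq:R}
\|R_k\|_{Q_k}^2\lesssim\varepsilon_k,\qquad R_k:=G-wu_k .
\end{equation}
In the rescaled coordinates of $Q_k$, write $y=(1,x)\in\R^{d+1}$. By (S2), there are affine functions $Ay$ and $z\cdot y$ within $C\varepsilon_k$ of $G$ and $w$. By \eqref{eq:normalized} and (S3), the polynomial $y^\top(A^\top A-zz^\top)y$ has norm $O(\varepsilon_k)$. A symmetric matrix is determined by this polynomial, so $|A^\top A-zz^\top|\lesssim\varepsilon_k$.

Choose unit vectors $\hat z$ and $u_k$ with $z=|z|\hat z$ and $A\hat z=|A\hat z|u_k$. Let $P=I-\hat z\hat z^\top$. Then
\[
|A-u_kz^\top|^2=|AP|^2+(|A\hat z|-|z|)^2
\le\tr\big(P(A^\top A-zz^\top)\big)+\big|\hat z^\top(A^\top A-zz^\top)\hat z\big|\lesssim\varepsilon_k ,
\]
which proves \eqref{eq:R}.

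\head{Step 4: Gluing.} Define
\[
M=\sum_k\chi_kM_k,\qquad
M_k=\begin{cases}Gu_k^\top+u_kG^\top-w\,u_ku_k^\top&\text{if $k$ is good},\\0&\text{otherwise}.\end{cases}
\]
This formula is chosen so that the terms of first order in $R_k$ cancel. For good $k$ and $k'$, direct expansion gives
\begin{align}
wG-M_kG&=-\Delta\,u_k-(R_k\cdot u_k)R_k,\label{eq:id1}\\
w^2-2w\tr M_k+|M_k|^2&=2|R_k|^2+2(R_k\cdot u_k)^2,\label{eq:id2}\\
M_{k'}-M_k&=\bar R(u_{k'}-u_k)^\top+(u_{k'}-u_k)\bar R^\top,\qquad\bar R=\tfrac12(R_k+R_{k'}).\label{eq:id3}
\end{align}
Let $\bar\varepsilon_k=\max_{k'\sim k}\varepsilon_{k'}$. We claim that
\begin{equation}\label{eq:localgoal}
[M]_{S_k}+\sup_{S_k}|D|+\|\Theta\|_{S_k}\lesssim\bar\varepsilon_k .
\end{equation}
Applying \eqref{eq:normalized} to the good neighbors of $k$ shows that $\|M\|_{S_k}+\|\tr M\|_{S_k}\lesssim1$ in all cases.

Suppose first that some $k'\sim k$ is not good, so that $\bar\varepsilon_k>\varepsilon_0$. By $|w|\le1$, \eqref{eq:normalized} and the first inequality in (S3), the left side of \eqref{eq:localgoal} is at most $C(1+\varepsilon_k)\lesssim\bar\varepsilon_k$.

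Suppose now that all $k'\sim k$ are good. Since $w(u_{k'}-u_k)=R_k-R_{k'}$, the bounds \eqref{eq:wlarge} and \eqref{eq:R} give $|u_{k'}-u_k|\lesssim\sqrt{\bar\varepsilon_k}$. By \eqref{eq:id3}, the matrix $M'=M-M_k=\sum_{k'}\chi_{k'}(M_{k'}-M_k)$ then satisfies
\[
\|M'\|_{S_k}+\|\tr M'\|_{S_k}\lesssim\bar\varepsilon_k .
\]
Replacing $M$ by $M_k$ therefore changes each term of \eqref{eq:localgoal} by $O(\bar\varepsilon_k)$. The matrix $M_k$ is linear in $(G,w)$ with constant coefficients, so $[M_k]_{S_k}\lesssim\varepsilon_k$. By \eqref{eq:normalized}, \eqref{eq:R} and (S3), the right sides of \eqref{eq:id1} and \eqref{eq:id2} have norm $O(\varepsilon_k)$. This proves \eqref{eq:localgoal}.

\head{Step 5: Summation.} Return to the original units. We have $\zeta=a_k^2L_k^4$. Since $L_k\gtrsim\ell$, we also have $\Pi(S_k)\lesssim L_k^d$. Thus \eqref{eq:localgoal} yields
\[
\zeta\int_{S_k}|\nabla^2M|^2\ud x+\int_{S_k}|D|^2\ud\Pi+\int_{S_k}\big(\Theta^2+\zeta|\nabla^2\Theta|^2\big)\ud x\lesssim a_k^4L_k^d\bar\varepsilon_k^2 .
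\]
Sum over $k$ and use \eqref{eq:budget}. Finally, $\zeta\|M\|_{L^2}^2\lesssim\zeta$, because $|M|\lesssim a_k\lesssim1$ on $S_k$. \qed

\section{Proof of Theorem~\ref{thm:rate}}

Let $(b,G)$ be nearly critical, with $r\ge2$. The first and second derivatives of $J_r$ with respect to $G_j$, in a direction $h\in\cH^r$, are
\begin{gather}
2\nu_j(G_j\cdot h)+2\zeta\langle G_j,h\rangle_\cH,\label{eq:first}\\
2\nu_j(|h|^2)+2\zeta\|h\|_\cH^2+\frac4T\sum_n\frac{\big(\Lambda_j(G_j\cdot h)(t_n)\big)^2}{\lambda(t_n)^2}.\label{eq:second}
\end{gather}
By the convexity of $\cL$,
\begin{equation}\label{eq:convex}
J_r-\cL(\theta^*)\le(\mu-\mu^*)\,\partial_\mu\cL(\theta)+\sum_j\big[\nu_j(|G_j|^2)+\zeta\|G_j\|_\cH^2\big]-\sum_j\nu_j(w_j^2).
\end{equation}
We bound the three terms in turn.

\head{Step 1: The first two terms.} The gradient in $b$ is $2b\,\partial_\mu\cL$. The second derivative along a unit vector orthogonal to $b$ is $2\partial_\mu\cL$. Hence $|b|^2\partial_\mu\cL\le\zeta|b|/2$ and $\partial_\mu\cL\ge-\zeta/2$. We have $\mu-\mu^*=|b|^2-(\mu^*-\mu_{\min})$, and $|b|^2\lesssim1+\cE$ by Lemma~\ref{lem:curv}(a). The first term is therefore at most $C\zeta(1+\sqrt\cE)$.

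Taking $h=G_j$ in \eqref{eq:first} bounds the second term by $\frac\zeta2\sum_j\|G_j\|_\cH\lesssim\sqrt{\zeta\cE}$.

\head{Step 2: The third term.} Apply Lemma~\ref{lem:test} to $G_j$, $w_j$ and $\Pi_j$. Its quantity $E$ is at most $C\cE$, by Lemma~\ref{lem:curv}(a). Let $h_1,\dots,h_r$ be the columns of $w_jI-M$. Then
\[
\sum_\alpha|h_\alpha|^2=(r-1)w_j^2+\Theta,\qquad
\sum_\alpha(G_j\cdot h_\alpha)^2=|D|^2,\qquad
\sum_\alpha\|h_\alpha\|_\cH^2\le2rU^2+2\|M\|_\cH^2 .
\]
For each $h_\alpha$, the quantity \eqref{eq:second} is at least $-\zeta\|h_\alpha\|_\cH^2$. Summing over $\alpha$, and using \eqref{eq:cs} and $\lambda\ge\mu_{\min}$, we get
\[
-(r-1)\,\nu_j(w_j^2)\le\nu_j(\Theta)+3\zeta\big(rU^2+\|M\|_\cH^2\big)+\frac2{\mu_{\min}^2}\int|D|^2\ud\Pi_j .
\]
By Lemma~\ref{lem:curv}(c) and Lemma~\ref{lem:test}, the right side is at most $3r\zeta U^2+C\cE$. Thus
\[
-\nu_j(w_j^2)\le6\zeta U^2+\frac{C\cE}{r-1}.
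\]

\head{Step 3: Conclusion.} Insert these bounds in \eqref{eq:convex} and use Lemma~\ref{lem:curv}(b):
\[
\frac\cE2\le C\zeta+C\sqrt{\zeta\cE}+\frac{C\cE}{r-1}.
\]
The constant $C$ does not depend on $r$. For $r\ge r_0:=\lceil4C\rceil+1$, it follows that $\cE\lesssim\zeta$. This gives $\|G_j\|_\cH\lesssim1$. Since $\zeta\le\ell^d$, Lemma~\ref{lem:curv}(a) also gives
\begin{equation}\label{eq:strong}
|\mu-\mu^*|^2+\sum_j\|\Delta_j\|_\zeta^2\lesssim\zeta ,
\end{equation}
which implies \eqref{eq:rate}. \qed

\section{Proof of Theorem~\ref{thm:global}}

Let $(b,G)$ be second-order critical, with $r\ge r_0$, and fix $j$.

\head{Step 1: The gradient of the likelihood is of order $\zeta$.} By (S1), \eqref{eq:zeta} and \eqref{eq:strong}, we have $\|\Delta_j\|_\infty\lesssim\ell^{s-d/2}$. Hence $|G_j|^2\ge w_{\min}^2/2$ for large $T$. Since $\|G_j\|_\cH\lesssim1$, facts (S3) and (S4) show that $G_j/|G_j|^2$ has bounded norm in $\cH^r$. The derivative \eqref{eq:first} vanishes for $h=\phi\,G_j/|G_j|^2$, and therefore
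\begin{equation}\label{eq:nusmall}
|\nu_j(\phi)|\lesssim\zeta\|\phi\|_\cH\qquad\text{for all }\phi\in\cH .
\end{equation}

\head{Step 2: The components span a space of bounded dimension.} Let $g=u\cdot G_j$ for some $u\in\R^r$. Taking $h=gu$ in \eqref{eq:first} gives $\zeta\|g\|_\cH^2=-\nu_j(g^2)$. By \eqref{eq:nusmall} and (S3), $\|g\|_\cH^2\lesssim\|g\|_\infty\|g\|_\cH$. That is, $\|g\|_\cH\le C_1\|g\|_\infty$ for a constant $C_1$.

By the H\"older bound in (S1), there is a finite net $\mathcal N\subset\cX$, of size bounded by a constant, such that every $g\in\cH$ vanishing on $\mathcal N$ satisfies $\|g\|_\infty\le\|g\|_\cH/(2C_1)$. Let $r_1=\max(r_0,|\mathcal N|+1)$. If $r\ge r_1$, there is a unit vector $u$ for which $u\cdot G_j$ vanishes on $\mathcal N$. The two inequalities then force $u\cdot G_j\equiv0$.

\head{Step 3: The optimality certificate.} This step is the argument of \citet{journee}. For $h=\phi u$, the last term of \eqref{eq:second} vanishes. Hence
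\[
\nu_j(\phi^2)+\zeta\|\phi\|_\cH^2\ge0\quad\text{for all }\phi\in\cH,\qquad
\nu_j(|G_j|^2)+\zeta\|G_j\|_\cH^2=0 .
\]
Likewise, $\partial_\mu\cL\ge0$ and $|b|^2\partial_\mu\cL=0$. Let $(b',G')$ be any point with $r'\le\infty$ squares and a finite penalty. By convexity,
\[
J_{r'}(b',G')-J_r(b,G)\ge|b'|^2\,\partial_\mu\cL+\sum_j\big[\nu_j(|G_j'|^2)+\zeta\|G_j'\|_\cH^2\big]\ge0 .
\]
This proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Write $x=(x',x'')\in[0,1]^r\times[0,1]^{d-r}$, and let $o$ be the center of $[0,1]^r$. For $a\in(0,1/2]$, take a smooth function $w$ of $x'$ with values in $[a,1/2]$, equal to $a$ when $|x'-o|\le1/8$ and to $1/2$ when $|x'-o|\ge1/4$. We can do this with derivatives bounded uniformly in $a$. Let $f^*=w^2$, and let the marks be uniform. Assumption~\ref{asm:process} then holds uniformly in $a$, and so do Lemmas~\ref{lem:sample} and~\ref{lem:curv}.

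The point with $\mu=\mu^*$ and $G=(w,0,\dots,0)$ has $J_r\le\cL(\theta^*)+C\zeta$. By Lemma~\ref{lem:curv}, every global minimizer has $\cE\lesssim\zeta$ and satisfies \eqref{eq:rate}. We now construct the bad local minimizer.

\head{Step 1: A topological invariant.} For $(y,x'')$ in $\mathcal P=[1/3,1/2]\times[0,1]^{d-r}$, consider the sphere $\{|x'-o|=y\}\times\{x''\}$. If $G$ has no zero on it, then $G/|G|$ defines a homotopy class of maps $\mathbb S^{r-1}\to\mathbb S^{r-1}$. Call a class \emph{dominant} for $G$ if it occurs on more than half of $\mathcal P$, by volume. There is at most one dominant class.

Having a given dominant class is an open condition in the uniform norm. Indeed, for some $\delta>0$, more than half of the spheres carry that class and also satisfy $\min|G|>\delta$.

We claim that a dominant class exists whenever $\cE\le c_0\ell^r$, where $c_0>0$ does not depend on $a$. Put $n=1/\ell$ and $k=d-r+1$, and divide $\mathcal P$ into $n^k$ equal closed boxes. Call a box \emph{blocked} if $G$ vanishes somewhere on one of its spheres. A cell that contains such a zero has $\sup|\Delta|\ge1/4$, and hence $e_Q\gtrsim1$ in Lemma~\ref{lem:curv}(a). Each cell blocks a bounded number of boxes. So at most $C\ell^{-d}\cE\le Cc_0n^{k-1}$ boxes are blocked.

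Choose two boxes independently and uniformly, and join them by changing one coordinate at a time. Each of the $k$ grid lines used is uniform among the $n^{k-1}$ lines in its direction. The path thus avoids all blocked boxes with probability at least $1-kCc_0$, which exceeds $3/4$ for small $c_0$. Consequently, one connected component of unblocked boxes fills at least $3/4$ of $\mathcal P$. The homotopy class is constant on it, which proves the claim.

\head{Step 2: A cheap defect.} Let $\Psi:\R^r\to\R^r$ be smooth, with $|\Psi|\le1$ and $\Psi(z)=z/|z|$ for $|z|\ge1$. Take $\mu=\mu^*$ and
\[
G^0(x)=w(x)\,\Psi\big((x'-o)/\ell\big).
\]
Its dominant class is that of the identity. The error $\Delta$ is supported in $\{|x'-o|\le\ell\}$ and is bounded by $a^2$. By \eqref{eq:q} and \eqref{eq:cs}, $\cB\lesssim\int\Delta^2\ud\Pi_1\lesssim a^4\ell^r$. Since $2s>r$,
\[
\zeta\|G^0\|_\cH^2\lesssim\zeta a^2\int_{\R^r}(\ell+|z|)^{-2s}\ud z+\zeta\lesssim a^2\ell^r+\zeta .
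\]
By both inequalities of Lemma~\ref{lem:curv}(b), every point whose objective is at most that of $G^0$ has $\cE\le C(a^2\ell^r+\zeta)$. Fix $a$ so small that this bound is at most $c_0\ell^r$ for large $T$.

\head{Step 3: The local minimizer.} Minimize $J_r$ over the open set of points whose dominant class is the identity. A minimizing sequence is bounded, by Lemma~\ref{lem:curv}. Along a subsequence, $b$ converges, and $G$ converges weakly in $\cH^r$ and uniformly on $\cX$. The objective is lower semicontinuous under this convergence.

By Step 2, the limit has $\cE\le c_0\ell^r$, so it has a dominant class. By openness, the late terms of the sequence have the same class, which must be the identity. The limit therefore minimizes $J_r$ over an open set, and it is a local minimizer.

\head{Step 4: Its error.} The identity map of a sphere does not extend to a map from the ball to the sphere. Hence $G$ has a zero in the slice over $x''$ for a set of $x''$ of measure at least $1/2$. It follows that at least $n^{d-r}/2$ cells contain a zero of $G$. Since $\sum_Qe_Q\lesssim n^{d-r}$, at least half of these cells have $e_Q\lesssim1$.

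On each such cell, $\|\Delta\|_Q\lesssim1$, and $|\Delta|\ge a^2$ at some point. By the H\"older bound in (S1), $|\Delta|\ge a^2/2$ on a fixed fraction of the cell, depending on $a$. Therefore $\|\Delta\|_{L^2}^2\gtrsim n^{d-r}\ell^d=\ell^r$. \qed

\section{Proofs of Proposition~\ref{prop:minimax} and Corollary~\ref{cor:gd}}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Let all roots equal a small constant $a_0$, except for
\[
w_{1,1}(x)=a_0+a_1\ell^s\sum_Q\sigma_Q\,\phi\big((x-x_Q)/\ell\big),\qquad\sigma_Q\in\{0,1\}.
\]
Here $x_Q$ is the lower corner of the cell $Q$, and $\phi\ge0$ is a nonzero smooth function supported inside the unit cube. For small $a_0$ and $a_1$, and $w_{\min}\le a_0$, all these processes are admissible.

Changing one $\sigma_Q$ changes $f_{1,1}$ on a single cell, by a squared $L^2$ distance of order $a_1^2\ell^{2s+d}$. The Kullback--Leibler divergence between the two laws is at most $\Ex\int_0^T(\lambda-\lambda')^2/\lambda'\ud t$. By the Cauchy--Schwarz inequality and \eqref{eq:palm}, this is at most $CTa_1^2\ell^{2s+d}\lesssim1$. Assouad's lemma \citep[Theorem~2.12]{tsybakov} now bounds the risk below by $c\,\ell^{-d}\ell^{2s+d}=c\zeta$.
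\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gd}]
In orthonormal coordinates $z$ on $V$, equation \eqref{eq:absorbed} reads
\[
J_r=\mu_{\min}+|z|^2-\frac1T\sum_n\log\big(\mu_{\min}+|A_nz|^2\big),
\]
where $A_n$ has squared operator norm at most $C\kappa(t_n)/\zeta$. The map $y\mapsto\log(\mu_{\min}+|y|^2)$ has bounded derivatives of orders one to three, uniformly in the dimension. So $J_r$ is real analytic and coercive on $V$. On $\Omega_T$ there are at most $CT$ events. Hence the Lipschitz constants $\beta_1,\beta_2$ of the gradient and Hessian, the gap $J_r(0)-\inf J_r$, and $\dim V/r$ are all at most $T^C$.

A function orthogonal to $V_j$ in the norm $\|\cdot\|_{(j)}$ vanishes at all the points $x_m(t_n)$ with $m\in W_j(t_n)$. Adding it to a component of $G_j\in V_j^r$ raises $J_r$ by exactly its squared norm. Moreover, $\|\cdot\|_{(j)}\lesssim\|\cdot\|_\cH$ on $\Omega_T$. Thus second-order critical points on $V$ are second-order critical in the full space. Likewise, a point of $V$ with gradient norm at most $c\zeta$ and Hessian at least $-c\zeta I$ is nearly critical.

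(i) For a coercive analytic function and $\eta<1/\beta_1$, gradient descent converges to a single critical point \citep{absil}. The initial points from which it converges to a point with a negative Hessian eigenvalue form a null set \citep{lee}. Theorems~\ref{thm:rate} and~\ref{thm:global} apply to all other limits.

(ii) By \citet[Theorem~3]{jin}, for $\epsilon\le\beta_1^2/\beta_2$, perturbed gradient descent returns, with probability at least $1-\delta$, a point with gradient norm at most $\epsilon$ and Hessian at least $-\sqrt{\beta_2\epsilon}\,I$. If $J_0$ bounds the initial gap, the number of steps is
\[
O\Big(\frac{\beta_1J_0}{\epsilon^2}\log^4\frac{\beta_1J_0\dim V}{\epsilon^2\delta}\Big).
\]
Take $\epsilon=T^{-C'}$ with $C'$ a large constant. The returned point is then nearly critical, and Theorem~\ref{thm:rate} applies.
\end{proof}

\end{document}
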